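\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\bN}{\bar{\mathcal N}}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\sat}{sat}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE\bf Initialization-free Network Size Estimation with Bounded Gain\\
and Order-Optimal Settling Time on Undirected Graphs with Identifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a continuous-time algorithm by which agents with distinct positive integer identifiers compute the size $N$ of an undirected connected network. It needs no designated leader, no global parameter, and no initialization. Each agent has four states, and the vector field is globally Lipschitz with constant $9$ in the maximum norm on every network. The estimates converge exactly to $N$ at the exponential rate $1/4$. Their rounded values are correct after time $O(D+\ln M)$, where $D$ is the diameter and $M\ge2$ bounds the identifiers and the initial states. Under the same assumptions, the algorithm of Lee, Kim, Lee, and Shim has the guaranteed rate $1/(4N)$ and a coupling gain equal to the cube of the largest identifier. We also prove that the order $D+\ln M$ is optimal in the worst case among bounded-gain algorithms that output a rounded state and whose vector field at the origin is polynomially bounded in the largest identifier.
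\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods for multi-agent estimation and control communicate only between neighbors, yet they are tuned with a global quantity, most often the number $N$ of agents. When agents may come and go, the network has to compute this number itself, by a procedure that needs neither tuning nor a restart. Lee, Kim, Lee, and Shim \cite{LKLS} expressed this as two requirements:
\begin{itemize}
\item[(F1)] (Decentralized design) The dynamics of an agent is built from its local data alone. In particular, no leader is designated and no bound on $N$ is available.
\item[(F2)] (Initialization-free) The correct answer is reached from every initial state.
\end{itemize}

They met both requirements on undirected connected graphs whose agents carry distinct positive integer identifiers. Their algorithm finds the largest identifier $a_{\max}$, makes its owner the leader, and couples the estimates $x_i$ diffusively with the gain $a_{\max}^3$. The main result \cite[Theorem 2]{LKLS} is
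\begin{align}\label{eq:old}
|x_i(t)-N|<c\,e^{-t/(4N)}+\frac{\sqrt2}{4},
\end{align}
where $c$ depends on the network and the initial state. Thus the gain grows with the identifiers, while convergence slows down with $N$. The slowdown is a property of the algorithm and occurs even on complete graphs (see Section \ref{sec:example}).

Any differential equation can be made faster by multiplying its right-hand side by a constant, so speed should be assessed at a fixed gain. We therefore add a third requirement:
\begin{itemize}
\item[(F3)] (Bounded gain) The vector field is globally Lipschitz in the maximum norm, with a constant independent of the graph and the identifiers.
\end{itemize}

The aim of this paper is to determine how fast $N$ can be computed under (F1)--(F3). Let $D$ be the diameter, and let $M\ge2$ bound the identifiers and the absolute values of the initial states. The agents know neither number. Under the assumptions of \cite{LKLS}, we construct an algorithm with Lipschitz constant $9$ for which \eqref{eq:old} is replaced by
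\begin{align}\label{eq:new}
|x_i(t)-N|\le (2^DM)^{19}\,e^{-t/4}.
\end{align}
The rate is independent of $N$, there is no residual error, and rounding gives $N$ after time $80\ln(2^DM)$. Conversely, consider any algorithm satisfying (F1)--(F3) that outputs a rounded state and whose vector field at the origin is polynomially bounded in $a_{\max}$. We show that, for every graph, it needs time of order $\ln(2^DM)$ either on that graph or on an extension of it by one agent.

The main obstacle is an obsolete large value, such as the identifier of an agent that has left. A familiar way to remove it is to charge a fixed loss at every hop, as in
\begin{align}\label{eq:naive}
\dot z_i=-z_i+\max\Big\{b_i,\ \max_{j\in\cN_i}z_j-1\Big\},
\end{align}
where $b_i$ is the value offered by agent $i$ and $\cN_i$ is its set of neighbors. At equilibrium, the states encode the winning value and the distance to its owner, provided the offered values are far enough apart. However, an obsolete value circulates and decays only at unit speed.

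We attach to each value an additional \emph{discount}, which doubles whenever the value is passed on. The discount of a circulating value then grows exponentially, whereas the true winner keeps issuing its value with no discount. Copying the discount of the best neighbor would be a discontinuous operation. We obtain the same effect from the difference of two maxima, which is Lipschitz. The resulting system is not monotone, but it obeys a chain of maximum principles that yields the logarithmic time. Once the distances have settled, the agents are counted layer by layer, in coordinates that keep the gain independent of the degrees.

\subsection{Literature Survey}

Statistical methods infer the network size from extrema of random samples \cite{VPS,DFG}. They apply to anonymous agents, but give approximate answers. Deterministic methods based on averaging \cite{SCHJ,RCHJ} can be exact, but they rely on a prescribed initial state and so do not have (F2).

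Initialization-free estimators were obtained from the blended dynamics approach in \cite{LLKS,LS}. They require a designated agent and a sufficiently large coupling gain. A proportional-integral variant of Tran et al., discussed in \cite{LKLS}, removes the gain condition but retains the designated agent. The recent discrete-time design of Heo, Shim, and Lee \cite{HSL} also uses a designated agent, together with a common parameter whose choice involves global quantities. The closest earlier work is \cite{LKLS}. We adopt its problem setting and its idea of using the largest identifier both to select the leader and to bound $N$.

Rules of the form \eqref{eq:naive} appear in biased min-consensus \cite{ZL}, dynamic max-consensus \cite{DFG}, and adaptive Bellman--Ford algorithms \cite{MDB}. Their slow removal of obsolete values is known as the rising value problem. The remedies in \cite{BBVT,MDB} switch discontinuously to a faster mode. The idea of speeding up an unsupported value is due to that line of work. Our contribution to it is a Lipschitz mechanism with settling time $O(D+\ln M)$. Our second stage uses the counting rule of Michail, Chatzigiannakis, and Spirakis \cite{MCS}, in which each agent divides its partial count equally among the neighbors closer to the leader.

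In round-based models, self-stabilizing spanning trees can be built in $O(D)$ rounds \cite{AK,KK}, and counting has also been studied in anonymous dynamic networks \cite{BDV,DV}. Those models allow exact comparisons and resets of registers, with no limit on the sensitivity of an update. Their results therefore do not provide (F3), and we do not claim to improve their round complexities.

\subsection{Notation and Preliminaries}

For $s\in\R$, let $s^+:=\max\{s,0\}$ and $\sat(s):=\min\{s^+,1\}$, and let $\lceil s\rfloor$ be a nearest integer. The maximum norm is denoted by $\|\cdot\|$, and all Lipschitz constants refer to it. A variable without its agent index denotes the stacked vector. The graph is $\cG=(\cN,\mathcal E)$ with $\cN=\{1,\dots,N\}$ and diameter $D$, and $\bN_i:=\cN_i\cup\{i\}$.

The following comparison lemma is used in all our convergence proofs.

\begin{lem}\label{lem:comp}
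Let $\{w_m\}$ be a finite family of $C^1$ functions on $[\tau,\infty)$ with weights $\pi_m\ge1$, and let $W:=\max_m w_m^+/\pi_m$.
\begin{enumerate}
\item[(i)] If $\dot w_m\le-w_m+\pi_mW$ for all $m$, then $W(t)\le W(\tau)$ for $t\ge\tau$.
\item[(ii)] If $r\ge0$ and $\dot w_m\le-w_m+\frac12\pi_mW+re^{-(t-\tau)/4}$ for all $m$, then
\[
W(t)\le\max\{W(\tau),4r\}\,e^{-(t-\tau)/4},\qquad \forall t\ge\tau .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix $\epsilon>0$. Let $h(t):=W(\tau)+\epsilon e^{t-\tau}$ in case (i), and $h(t):=(\max\{W(\tau),4r\}+\epsilon)e^{-(t-\tau)/4}$ in case (ii). Initially $W<h$. If there were a first time with $W=h$, some $m$ would satisfy $w_m=\pi_mh$ and $\dot w_m\ge\pi_m\dot h$ at that time. In case (i), however, $\dot w_m\le0<\pi_m\dot h$. In case (ii), $\dot w_m<-\pi_mh/2+h/4\le\pi_m\dot h$. Hence $W<h$ at all times, and we let $\epsilon\to0$.
\end{proof}

\subsection{Organization}

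Section \ref{sec:main} gives the algorithm, its convergence theorem, and the lower bound. Section \ref{sec:example} contains two worked examples, and Section \ref{sec:conclusion} closes the paper. The proofs of two supporting results are in the Appendix.

\section{Bounded-Gain Algorithm for Network Size Estimation}\label{sec:main}

We work under the same two assumptions as \cite{LKLS}.

\begin{asm}\label{asm:graph}
Communication is bidirectional, and $\cG$ is connected.
\end{asm}

\begin{asm}\label{asm:id}
The agents hold pairwise distinct positive integers $a_1,\dots,a_N$, and agent $i$ knows $a_i$.
\end{asm}

We abbreviate $a:=a_{\max}=\max_ia_i$. Let $l$ be the agent with $a_l=a$, called the leader, and let $d_i$ be the distance from $i$ to $l$. Since the identifiers are distinct,
\begin{align}\label{eq:sizes}
d_i\le D<N\le a .
\end{align}

\subsection{Proposed Algorithm}

An identifier $k$ is represented by the interval $[k^5-k^4,k^5]$. Define a continuous function $\alpha:\R\to[1,\infty)$ as follows. Let $\alpha(s)=1$ for $s\le1$. For each integer $k\ge2$, let $\alpha(s)=k$ on $[k^5-k^4,k^5]$, and let $\alpha$ be affine on $[(k-1)^5,k^5-k^4]$. The last interval has length
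\begin{align}\label{eq:gap}
k^5-k^4-(k-1)^5\ge k^3(k-1)+k^2(k-1)^2\ge3k^2 .
\end{align}
Thus $0\le(\alpha^3)'\le1$ almost everywhere. The loss at one hop is described by
\[
\phi(s):=s-\alpha(s)^3 .
\]
Both $\alpha^3$ and $\phi$ are nondecreasing and $1$-Lipschitz, and $\phi(s)\le s-1$. In particular, for all $s\in\R$ and $q\in[a^5-a^4,a^5]$,
\begin{align}\label{eq:phi}
q-a^3-(q-s)^+\le\phi(s)\le q-a^3+(s-q)^+ .
\end{align}
It also follows from \eqref{eq:gap} that
\begin{align}\label{eq:others}
a_i^5\le a^5-a^4,\qquad\forall i\ne l .
\end{align}
The functions $\alpha$ and $\phi$ do not depend on the network, so Algorithm \ref{algo} has the feature (F1).

\begin{algorithm}[ht]
\caption{Dynamics of agent $i$}\label{algo}
\textbf{Preset:} identifier $a_i$

\textbf{Initialization:} arbitrary $z_i(0),v_i(0),y_i(0),x_i(0)\in\R$

\textbf{Dynamics:}
\begin{itemize}
\item Largest identifier and distance to its owner:
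\begin{subequations}\label{eq:stage1}
\begin{align}
\dot z_i&=-z_i+P_i,\label{eq:z}\\
\dot v_i&=-v_i+\max\{z_i,P_i\}-Q_i+\tfrac1{64}\max_{j\in\bN_i}v_j^+,\label{eq:v}
\end{align}
\end{subequations}
where
\[
P_i:=\max\Big\{a_i^5,\ \max_{j\in\bN_i}\big(\phi(z_j)-v_j^+\big)\Big\},\qquad
Q_i:=\max\Big\{a_i^5,\ \max_{j\in\bN_i}\big(\phi(z_j)-3v_j^+\big)\Big\}.
\]
\item Network size:
\begin{subequations}\label{eq:stage2}
\begin{align}
\dot y_i&=-y_i+Y_i,& Y_i&:=A_i\ln(S_i/n_i),\label{eq:y}\\
\dot x_i&=-x_i+X_i,& X_i&:=\max\Big\{\min\{S_i,A_i\},\ \max_{j\in\bN_i}\min\{x_j,\,z_j-z_i\}\Big\},\label{eq:x}
\end{align}
\end{subequations}
where $A_i:=\max\{\alpha(z_i),|\bN_i|\}$ and
\[
S_i:=1+\sum_{j\in\cN_i}\sat\Big(\frac{z_i-z_j}{A_i^3}\Big)\min\big\{e^{y_j/A_i},A_i\big\},\qquad
n_i:=\max\Big\{1,\sum_{j\in\cN_i}\sat\Big(\frac{z_j-z_i}{A_i^3}\Big)\Big\}.
\]
\end{itemize}
\textbf{Communicate:} $z_i,v_i,y_i,x_i$

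\textbf{Output:} $\lceil x_i(t)\rfloor$
\end{algorithm}

In \eqref{eq:stage1}, the state $v_i$ is the discount. If one agent $j$ attains the maxima in both $P_i$ and $Q_i$, then $P_i-Q_i=2v_j^+$, which is the doubling described in the Introduction. If the agent's own offer $a_i^5$ attains both maxima, then $P_i-Q_i=0$. Using $\max\{z_i,P_i\}$ instead of $P_i$ creates a discount whenever $z_i$ is falling. The last term of \eqref{eq:v} spreads a small amount of discount to all agents.

At equilibrium, $z_i$ drops by $a^3$ per hop away from the leader. The saturations in \eqref{eq:stage2} then equal $0$ or $1$ and select the neighbors in the adjacent layers. The quantity $S_i$ is the partial count of agent $i$, and $y_i$ encodes the share that it passes to each of its $n_i$ neighbors closer to the leader. The equation \eqref{eq:x} carries the leader's total back to all agents. In contrast to \cite{LKLS}, the number $a^3$ is the size of a signal and is not a gain.

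\subsection{Analysis and Main Result}

We analyze \eqref{eq:stage1} first and then treat its error as a vanishing input to \eqref{eq:stage2}. Throughout this subsection, $M$ is any number with
\begin{align}\label{eq:M}
M\ge\max\big\{2,\ a,\ \|z(0)\|,\ \|v(0)\|,\ \|y(0)\|,\ \|x(0)\|\big\}.
\end{align}
The functions $P_i$ and $Q_i$ are $2$-Lipschitz and $4$-Lipschitz, respectively. Hence the right-hand side of \eqref{eq:stage1} is $8$-Lipschitz, and its solutions are unique, $C^1$, and defined for all time. The next theorem is proved in Appendix \ref{app:thm1}.

\begin{thm}\label{thm:stage1}
Let Assumptions \ref{asm:graph} and \ref{asm:id} hold, let $M$ satisfy \eqref{eq:M}, and define $z_i^*:=a^5-a^3d_i$. Then the solution of \eqref{eq:stage1} satisfies
\begin{align}\label{eq:thm1}
\max\big\{\|z(t)-z^*\|,\|v(t)\|\big\}\le2^{17D}M^{10}e^{-t/4},\qquad\forall t\ge0 .
\end{align}
\end{thm}

For the second stage, define the sets of neighbors closer to and farther from the leader,
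\[
\mathcal U_i:=\{j\in\cN_i:d_j=d_i-1\},\qquad \mathcal C_i:=\{j\in\cN_i:d_j=d_i+1\}.
\]
The properties of \eqref{eq:stage2} that we need are collected in the following lemma, proved in Appendix \ref{app:lem2}.

\begin{lem}\label{lem:stage2}
Under Assumptions \ref{asm:graph} and \ref{asm:id}, the following hold.
\begin{enumerate}
\item[(i)] The function $Y_i(z,y)$ is globally $8$-Lipschitz, and $X_i(z,y,x)$ is globally $4$-Lipschitz.
\item[(ii)] There is $y^*\in\R^N$ with $\|y^*\|\le a^2$ such that, for all $y,x\in\R^N$ and $i\in\cN$,
\begin{align}
|Y_i(z^*,y)-y_i^*|&\le\max_{j\in\mathcal C_i}|y_j-y_j^*|,\label{eq:Ybound}\\
|X_i(z^*,y^*,x)-N|&\le\max_{j\in\mathcal U_i}|x_j-N|,\label{eq:Xbound}
\end{align}
where a maximum over the empty set is zero.
\end{enumerate}
\end{lem}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{asm:graph} and \ref{asm:id} hold. The vector field of Algorithm \ref{algo} is globally $9$-Lipschitz, and all solutions converge to a unique equilibrium. For every initial state and every $M$ satisfying \eqref{eq:M},
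\begin{align}\label{eq:main1}
|x_i(t)-N|\le(2^DM)^{19}e^{-t/4},\qquad\forall t\ge0,\ i\in\cN .
\end{align}
Consequently,
\begin{align}\label{eq:main2}
\lceil x_i(t)\rfloor=N,\qquad\forall t>80\ln(2^DM),\ i\in\cN .
\end{align}
\end{thm}

\begin{proof}
The Lipschitz bound follows from Lemma \ref{lem:stage2}(i) and the bound for \eqref{eq:stage1} given above.

Let $c_z:=2^{17D}M^{10}$. By Lemma \ref{lem:stage2} and Theorem \ref{thm:stage1},
\[
|Y_i(z,y)-y_i^*|\le\max_{j\in\mathcal C_i}|y_j-y_j^*|+8c_ze^{-t/4}.
\]
Give the two functions $\pm(y_i-y_i^*)$ the weight $2^{D-d_i}$. Every agent in $\mathcal C_i$ then has half the weight of $i$, so Lemma \ref{lem:comp}(ii) applies with $\tau=0$ and $r=8c_z$. Since $W(0)\le M+M^2\le32c_z$, we obtain
\begin{align}\label{eq:yconv}
\|y(t)-y^*\|\le2^{D+5}c_ze^{-t/4}\le c_ye^{-t/4},\qquad c_y:=2^{18D}M^{15}.
\end{align}

Next, Lemma \ref{lem:stage2}, \eqref{eq:thm1}, and \eqref{eq:yconv} give
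\[
|X_i(z,y,x)-N|\le\max_{j\in\mathcal U_i}|x_j-N|+4c_ye^{-t/4}.
\]
Give the two functions $\pm(x_i-N)$ the weight $2^{d_i}$. Every agent in $\mathcal U_i$ has half the weight of $i$, and now $W(0)\le2M$. Lemma \ref{lem:comp}(ii) with $r=4c_y$ yields
\[
|x_i(t)-N|\le2^{D+4}c_ye^{-t/4}\le(2^DM)^{19}e^{-t/4},
\]
which is \eqref{eq:main1}. For $t>80\ln(2^DM)$, the right-hand side is smaller than $(2^DM)^{-1}\le1/2$. This proves \eqref{eq:main2}.

Finally, every solution converges to the point $z=z^*$, $v=0$, $y=y^*$, $x=(N,\dots,N)$. This point is therefore the only equilibrium.
\end{proof}

For plug-and-play operation, the states should not grow as the network keeps changing. The next result shows that they do not, so the recovery time has a bound independent of the number of earlier changes.

\begin{cor}\label{cor:pnp}
Suppose that agents and undirected edges are added or removed finitely often in every bounded time interval. Suppose that the agents present at any time have distinct positive integer identifiers not exceeding an integer $b\ge2$, which they need not know. If each agent enters with
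\begin{align}\label{eq:box}
|z_i|\le b^5,\qquad |v_i|,|y_i|,|x_i|\le2b^5,
\end{align}
for example with zero states, then \eqref{eq:box} holds at all times. If a connected component of diameter $D$ is unchanged on $[\tau,\tau')$, all its agents output its size for $\tau+80\ln(2^{D+1}b^5)<t<\tau'$.
\end{cor}

\begin{proof}
On the box \eqref{eq:box}, we have $1\le Q_i\le P_i\le b^5$, and so $0\le\dot v_i+v_i\le b^5+b^5/32$. Moreover, $A_i\le b$, $1\le S_i\le b^2$, and $1\le n_i\le b$. Hence $|Y_i|\le2b^2$ and $1\le X_i\le2b^5$. The Lipschitz vector field therefore does not point outward on any face of the box, and the box is forward invariant for each graph. Apply Theorem \ref{thm:main} to the component, starting at time $\tau$, with $M=2b^5$.
\end{proof}

\begin{rem}\label{rem:cost}
Algorithm \ref{algo} uses four states per agent where \cite{LKLS} uses three, and $z_i$ is of order $a^5$ at equilibrium. The factor $2^{19D}$ in \eqref{eq:main1} costs only $O(D)$ time, and Corollary \ref{cor:pnp} shows that it does not describe an actual overshoot. However, a persistent disturbance of the discount can be amplified at each hop, and we make no claim about tolerance to noise. The numerical constants have not been optimized.
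\end{rem}

\subsection{Optimality of the Settling Time}

Consider now an arbitrary algorithm in which agent $i$ has a finite-dimensional state $\xi_i$, follows
\[
\dot\xi_i=f_i\big(t,(\xi_j)_{j\in\bN_i}\big),
\]
and outputs $\lceil x_i\rfloor$, where $x_i$ is the first component of $\xi_i$. We say that it is of \emph{class} $(L,p)$, with $L>0$ and $p\ge0$, if the following hold on all networks satisfying Assumptions \ref{asm:graph} and \ref{asm:id}:
\begin{itemize}
\item[(C1)] The dimension of $\xi_i$ is determined by $a_i$. The function $f_i$ is determined by $a_i$ and the identifiers of the neighbors of $i$.
\item[(C2)] The function $f_i$ is continuous in $t$ and globally $L$-Lipschitz in the states.
\item[(C3)] $\|f_i(t,0)\|\le La_{\max}^p$ for all $t\ge0$.
\end{itemize}
Algorithm \ref{algo} is of class $(9,5)$, because $(\dot z_i,\dot v_i,\dot y_i,\dot x_i)=(a_i^5,0,0,1)$ at the origin.

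A counting algorithm has to distinguish a network from a slightly larger one. Given $\cG$, choose an agent $o$ that is at distance $D$ from some agent. Let $\cG'$ be obtained by attaching to $o$ one new agent with identifier $a+1$.

\begin{thm}\label{thm:lower}
Let $\cG$ satisfy Assumptions \ref{asm:graph} and \ref{asm:id}, and let $M\ge\max\{2,a\}$. Suppose that an algorithm of class $(L,p)$ has all outputs correct at a time $T\ge0$, on both $\cG$ and $\cG'$, for every initial state of norm at most $M$. Then
\begin{align}\label{eq:lower}
T\ge\frac{\ln(2^DM)}{(2p+3)L}.
\end{align}
\end{thm}

\begin{proof}
Let $\xi$ and $\xi'$ be the solutions on $\cG$ and $\cG'$ that start at the origin, and put $\rho:=Me^{-LT}$. Fix $i\in\cN$, change the component $x_i$ of $\xi(T)$ by $\pm\rho$, and solve the system backward to time zero. By Gr\"onwall's inequality, the two resulting initial states have norm at most $\rho e^{LT}=M$. Thus both $x_i(T)+\rho$ and $x_i(T)-\rho$ round to $N$. The same argument applies to $\cG'$, so
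\[
|x_i(T)-N|\le\tfrac12-\rho,\qquad|x_i'(T)-(N+1)|\le\tfrac12-\rho .
\]
It follows that
\begin{align}\label{eq:margin}
M\le e^{LT},\qquad x_i'(T)-x_i(T)\ge2Me^{-LT},\quad\forall i\in\cN .
\end{align}

We next bound the influence of the new agent by an iteration of Lieb--Robinson type \cite{LR}. For $0\le k\le D$, let $\Delta_k(t)$ be the maximum of $\|\xi_i(t)-\xi_i'(t)\|$ over the agents $i\in\cN$ at distance at least $k$ from $o$. Since $a+1\le M^2$, conditions (C2) and (C3) imply $\|\xi(t)\|,\|\xi'(t)\|\le M^{2p}e^{Lt}$. Hence $\Delta_0(t)\le2M^{2p}e^{2Lt}$.

By (C1), every agent of $\cN\setminus\{o\}$ has the same vector field in the two networks. Therefore $\Delta_k(t)\le L\int_0^t\Delta_{k-1}(s)\,ds$ for $k\ge1$, and induction gives
\[
\Delta_k(t)\le2M^{2p}\,2^{-k}e^{2Lt}.
\]
Taking $k=D$ and using both parts of \eqref{eq:margin}, we get $2^DM\le M^{2p}e^{3LT}\le e^{(2p+3)LT}$. This is \eqref{eq:lower}.
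\end{proof}

By Theorem \ref{thm:main}, Algorithm \ref{algo} is correct on both $\cG$ and $\cG'$, for these initial states, after time
\[
80\ln\big(2^{D+1}(M+1)\big)\le240\ln(2^DM).
\]
Thus, for fixed $L\ge9$ and $p\ge5$, the best worst-case settling time on the pair $\{\cG,\cG'\}$ in the class $(L,p)$ is $\Theta(D+\ln M)$. This holds for every $\cG$ and every $M\ge\max\{2,a\}$. Additional states and time-varying dynamics cannot improve the order.

\section{Examples}\label{sec:example}

The two examples below are worked out analytically.

First, consider a cycle of four agents with $a_i=i$, numbered in cyclic order. The equilibrium has $z^*=(960,896,960,1024)$. Agent $2$ has partial count $1$ and passes one half to each of agents $1$ and $3$. Their partial counts are $3/2$, and that of the leader is $1+3/2+3/2=4$.

If agent $4$ leaves, the remaining states still lie in the interval $[768,1024]$ that represents its identifier. Agents $1$ and $3$ begin to fall, which creates a discount. The states then converge to $z^*=(189,216,243)$, with partial counts $(1,2,3)$. If the discount were held at zero, we would have $\dot z_i\ge-\alpha(z_i)^3$. Crossing the interval of a departed identifier $k$ would then take at least $k$ time units. With the discount, the whole recovery time depends only logarithmically on $k$, by Corollary \ref{cor:pnp}.

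Second, we check that the factor $N$ in the exponent of \eqref{eq:old} cannot be removed by a sharper analysis of \cite{LKLS}. When the first stage of that algorithm is at equilibrium, its second stage is
\[
\dot x=1_N-(e_le_l^T+a^3\mathcal L)x,
\]
where $\mathcal L$ is the Laplacian, $1_N$ is the all-ones vector, and $e_l$ is the $l$th unit vector. The matrix is positive definite, and the entries of the equilibrium are within $\sqrt2/4$ of $N$ \cite[Lemma 1]{LKLS}. The Rayleigh quotient at $1_N$ equals $1/N$, so the smallest eigenvalue is at most $1/N$.

An initial error of maximum norm $N$ along a corresponding eigenvector has norm at least $1$ until time $N\ln N$. Some output is wrong throughout that period. On the complete graph with $a_i=i$, the algorithm of \cite{LKLS} can therefore need time $N\ln N$ with coupling gain $N^3$. On the same network, Algorithm \ref{algo} settles in time $O(\ln N)$ with Lipschitz constant $9$, from all initial states of size polynomial in $N$.

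\section{Conclusion}\label{sec:conclusion}

On undirected connected graphs with distinct positive integer identifiers, decentralized and initialization-free computation of the network size does not require high gain. A four-state Lipschitz system converges exactly to $N$ at a rate independent of the network, and its rounded outputs settle in time $O(D+\ln M)$. This order is optimal in the sense of Theorem \ref{thm:lower}. We leave open whether the same order can be attained on directed graphs, or together with tolerance to persistent noise of a fixed size.

\appendix

\subsection{Proof of Theorem \ref{thm:stage1}}\label{app:thm1}

Define the excess over the leader's offer and the rescaled discounts by
\[
E(t):=\max_{i\in\cN}\big(z_i(t)-a^5\big)^+,\qquad\omega_i(t):=e^tv_i(t).
\]
Since $P_i\le a^5+E$, Lemma \ref{lem:comp}(i) with unit weights shows that $E$ is nonincreasing. In particular, $E\le M$. From \eqref{eq:v} and $Q_i\le P_i$,
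\begin{align}\label{eq:omega}
\dot\omega_i=e^t\big(\max\{z_i,P_i\}-Q_i\big)+\tfrac1{64}\max_{j\in\bN_i}\omega_j^+\ge0 .
\end{align}
Thus $\omega_i$ is nondecreasing, and
\begin{align}\label{eq:vlower}
\omega_i(t)\ge-M,\qquad\forall t\ge0 .
\end{align}
Put $H:=2^{9D}M^4$ and $t_1:=\ln H$. The proof has four steps.

\medskip
\emph{Step 1: A persistent excess gives every agent a positive discount.} We claim that
\begin{align}\label{eq:seed}
E(t_1)>1\quad\Longrightarrow\quad\omega_i(t)\ge M,\quad\forall t\ge t_1,\ i\in\cN .
\end{align}
Suppose that $E(t_1)>1$, so that $E>1$ on $[0,t_1]$. At any time in this interval, an agent $i$ with the largest $z_i$ satisfies
\[
Q_i\le P_i\le\max\{a^5,z_i-1\}=z_i-1 .
\]
By \eqref{eq:omega}, $\sum_i\dot\omega_i\ge e^t$ on $[0,t_1]$. At $t_0:=\ln(2^{7D}M^4)$, using $N\le M$ and $M\ge2$, we obtain
\[
\sum_{i\in\cN}\omega_i(t_0)\ge2^{7D}M^4-1-M^2\ge2^{7D}M^2 .
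\]
Hence some agent has $\omega_j(t_0)\ge128^DM$.

If $\omega_j(t)\ge128^mM$ with $m\ge1$, then this bound persists after time $t$. By \eqref{eq:omega} and \eqref{eq:vlower}, every $i\in\bN_j$ satisfies
\[
\omega_i(t+1)\ge-M+\tfrac1{64}128^mM\ge128^{m-1}M .
\]
After $D$ repetitions, all agents have $\omega_i(t_0+D)\ge M$. Since $t_1-t_0=2D\ln2\ge D$, the claim \eqref{eq:seed} follows.

\medskip
\emph{Step 2: The excess decays.} We show that
\begin{align}\label{eq:E0}
E(t)\le2HM\,e^{-(t-t_1)/4},\qquad\forall t\ge0 .
\end{align}
For $t\le t_1$, this follows from $E\le M$. If $E(t_1)\le1$, then $P_i\le a^5$ for all $i$ and $t\ge t_1$. In that case $E(t)\le e^{-(t-t_1)}$ for $t\ge t_1$, and \eqref{eq:E0} holds.

It remains to consider $E(t_1)>1$ and $t\ge t_1$. By \eqref{eq:seed}, all $v_j(t)$ are positive and $v_j(t_1)\ge M/H$. The key inequality is that, for $\lambda=0$ and for every $\lambda\ge1$,
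\begin{align}\label{eq:key}
P_i-\lambda(P_i-Q_i)\le\max\Big\{a^5,\ \max_{j\in\cN}\big(z_j-(2\lambda+1)v_j\big)\Big\}.
\end{align}
For $\lambda=0$, this follows from the definition of $P_i$. For $\lambda\ge1$, write the left-hand side as $\lambda Q_i-(\lambda-1)P_i$. If $Q_i=a_i^5$, this is at most $a_i^5$, because $P_i\ge a_i^5$. Otherwise $Q_i=\phi(z_j)-3v_j$ for some $j\in\bN_i$, and $P_i\ge\phi(z_j)-v_j$ for the same $j$. Then
\[
\lambda Q_i-(\lambda-1)P_i\le\phi(z_j)-(2\lambda+1)v_j\le z_j-(2\lambda+1)v_j,
\]
which proves \eqref{eq:key}.

For integers $k\ge0$, define
\[
w_{i,k}:=z_i-a^5-(2^k-1)v_i .
\]
By \eqref{eq:v}, $\dot v_i\ge-v_i+P_i-Q_i$. Combining this with \eqref{eq:z} and with \eqref{eq:key} for $\lambda=2^k-1$ gives
\begin{align}\label{eq:chain}
\dot w_{i,k}\le-w_{i,k}+\max_{j\in\cN}w_{j,k+1}^+,\qquad\forall t\ge t_1 .
\end{align}

Let $K$ be the least integer with $2^K-1\ge H$. Then $w_{i,K}(t_1)\le M-H(M/H)=0$. Since $w_{j,K+1}\le w_{j,K}$, Lemma \ref{lem:comp}(i) with unit weights shows that $w_{i,K}(t)\le0$ for all $i$ and $t\ge t_1$.

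Now take the family $w_{i,k}$ with $i\in\cN$ and $0\le k\le K-1$, and give $w_{i,k}$ the weight $2^{K-1-k}$. The last term of \eqref{eq:chain} vanishes for $k=K-1$. For smaller $k$, it involves only functions with half the weight of $w_{i,k}$. Thus Lemma \ref{lem:comp}(ii) applies with $\tau=t_1$, $r=0$, and $W(t_1)\le M$. Since $E=\max_iw_{i,0}^+$, it gives
\[
E(t)\le2^{K-1}Me^{-(t-t_1)/4}.
\]
The minimality of $K$ implies $2^{K-1}<H+1\le2H$, so \eqref{eq:E0} holds. As $2H^{5/4}M\le2^{12D}M^7$, we conclude that
\begin{align}\label{eq:E}
E(t)\le c_1e^{-t/4},\qquad c_1:=2^{12D}M^7 .
\end{align}

\medskip
\emph{Step 3: Upper bound on $z$.} Let $\delta:=\max_i(z_i-z_i^*)^+$. For $0\le k\le d_i$, define
\[
u_{i,k}:=z_i-(a^5-ka^3).
\]
Then $u_{i,0}^+\le E$ and $u_{i,d_i}=z_i-z_i^*$.

Suppose that $1\le k\le d_i$. Then $i\ne l$, so \eqref{eq:sizes} and \eqref{eq:others} give $a_i^5\le a^5-ka^3$. Every $j\in\bN_i$ has $d_j\ge k-1$, and \eqref{eq:phi} gives $\phi(z_j)\le a^5-ka^3+u_{j,k-1}^+$. Therefore
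\[
\dot u_{i,k}\le-u_{i,k}+\max_{j\in\bN_i}u_{j,k-1}^+ .
\]
Apply Lemma \ref{lem:comp}(ii) to the functions $u_{i,k}$ with $k\ge1$, with weights $2^{k-1}$, $\tau=0$, and $r=c_1$. For $k=1$, the last term is bounded by \eqref{eq:E}. Also $W(0)\le M$, because $ka^3\le a^5$. Together with $z_l-z_l^*\le E$, which alone suffices if $N=1$, this yields
\begin{align}\label{eq:delta}
\delta(t)\le2^{D+1}c_1e^{-t/4}\le c_2e^{-t/4},\qquad c_2:=2^{13D}M^8 .
\end{align}

\medskip
\emph{Step 4: Lower bound on $z$ and decay of the discount.} Give the functions $z_i^*-z_i$ and $v_i$ the weight $\pi_i:=16^{d_i}$, and let $W$ be the corresponding maximum in Lemma \ref{lem:comp}.

We have $a_i^5\le z_i^*$ for all $i$. For $j\in\bN_i$, \eqref{eq:phi} gives $\phi(z_j)\le z_j^*-a^3+\delta\le z_i^*+\delta$. Hence
\begin{align}\label{eq:Pup}
\max\{z_i,P_i\}\le z_i^*+\delta .
\end{align}
If $i\ne l$, choose $j\in\mathcal U_i$, so that $z_j^*-a^3=z_i^*$ and $\pi_j=\pi_i/16$. By \eqref{eq:phi}, $Q_i\ge z_i^*-(z_j^*-z_j)^+-3v_j^+$. It follows that
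\begin{align}\label{eq:Qlow}
P_i\ge Q_i\ge z_i^*-\tfrac14\pi_iW .
\end{align}
This also holds for $i=l$, because $Q_l\ge a^5=z_l^*$. Finally, $\pi_j\le16\pi_i$ for $j\in\bN_i$, so $\frac1{64}\max_{j\in\bN_i}v_j^+\le\frac14\pi_iW$.

Substituting this bound, \eqref{eq:Pup}, and \eqref{eq:Qlow} into \eqref{eq:stage1} gives
\[
\frac{d}{dt}(z_i^*-z_i)\le-(z_i^*-z_i)+\tfrac14\pi_iW,\qquad
\dot v_i\le-v_i+\tfrac12\pi_iW+\delta .
\]
By \eqref{eq:delta}, Lemma \ref{lem:comp}(ii) applies with $\tau=0$ and $r=c_2$. Since $W(0)\le M^5+M\le4c_2$,
\[
\max\{z_i^*-z_i(t),\,v_i(t)\}\le4\cdot16^Dc_2e^{-t/4}\le2^{17D}M^{10}e^{-t/4}.
\]
The opposite bounds follow from \eqref{eq:delta} and from $v_i(t)\ge-Me^{-t}$, which is \eqref{eq:vlower}. This proves \eqref{eq:thm1}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:stage2}}\label{app:lem2}

\emph{Part (i).} Fix $i$ and drop this index from $A_i,S_i,n_i,Y_i$. Write
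\[
g_j:=\sat\big((z_i-z_j)/A^3\big),\qquad h_j:=\min\{e^{y_j/A},A\},
\]
so that $S=1+\sum_{j\in\cN_i}g_jh_j$. Since $|\cN_i|\le A-1$, we have $1\le S\le A^2$ and $1\le n\le A$.

Restrict all functions to a line segment in the state space, traversed at unit speed in the maximum norm. They are Lipschitz on the segment, so it suffices to bound their derivatives, denoted by primes, almost everywhere. At almost every point, the derivative of a minimum or maximum equals that of an active branch.

Because $\alpha^3$ is $1$-Lipschitz, $|(A^3)'|\le1$, and hence $|A'|\le1/(3A^2)$. For $q=\pm(z_i-z_j)/A^3$, we have $|q'|\le(2+|q|)/A^3$. As $\sat$ is constant on each side of $[0,1]$, it follows that $|(\sat(q))'|\le3/A^3$. Consequently,
\begin{align}\label{eq:gates}
|g_j'|\le\frac3{A^3},\qquad|n'|\le\frac3{A^2}.
\end{align}

On the branch $h_j=e^{y_j/A}$, we have $h_j'=(h_j/A)(y_j'-A'\ln h_j)$. Since $h|\ln h|\le1+Ah$ for $0<h\le A$,
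\begin{align}\label{eq:hprime}
|h_j'|\le\frac{h_j}A+\frac{1+Ah_j}{3A^3}\le\frac{4h_j}{3A}+\frac1{3A^3}.
\end{align}
The last bound also holds on the branch $h_j=A$. Summing over the neighbors with \eqref{eq:gates} and \eqref{eq:hprime} gives
\begin{align}\label{eq:Sprime}
|S'|\le\frac3A+\frac{4(S-1)}{3A}+\frac1{3A^2}\le\frac{4S}A .
\end{align}
Using $|\ln(S/n)|\le2\ln A\le2A$, we obtain
\[
|Y'|\le|A'|\,|\ln(S/n)|+A\frac{|S'|}S+A\frac{|n'|}n\le\frac23+4+3<8 .
\]

By \eqref{eq:Sprime}, $|S'|\le4$ wherever $S\le A$, so $\min\{S,A\}$ is $4$-Lipschitz. Each function $\min\{x_j,z_j-z_i\}$ is $2$-Lipschitz. Hence $X_i$ is $4$-Lipschitz.

\medskip
\emph{Part (ii).} By \eqref{eq:sizes}, $z_i^*\in[a^5-a^4,a^5]$ and $|\bN_i|\le a$. At $z=z^*$, we therefore have $A_i=a$ for all $i$. Since $z_i^*-z_j^*=a^3(d_j-d_i)$,
\begin{align}\label{eq:atstar}
n_i=n_i^*:=\max\{1,|\mathcal U_i|\},\qquad S_i=1+\sum_{j\in\mathcal C_i}\min\{e^{y_j/a},a\}.
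\end{align}

Following the counting rule of \cite{MCS}, define $s_i\ge1$ recursively, starting from the layer farthest from the leader, by
\[
s_i:=1+\sum_{j\in\mathcal C_i}\frac{s_j}{n_j^*}.
\]
An agent $j$ with $d_j=k+1$ belongs to $\mathcal C_i$ for exactly $n_j^*$ agents $i$, all of which have $d_i=k$. Thus
\[
\sum_{i:\,d_i=k}s_i=|\{i:d_i=k\}|+\sum_{j:\,d_j=k+1}s_j ,
\]
and downward induction shows that the left-hand side equals $|\{i:d_i\ge k\}|$. In particular, $s_l=N$ and $1\le s_i\le N$ for all $i$.

Set $y_i^*:=a\ln(s_i/n_i^*)$. Then $|y_i^*|\le a\ln N\le a^2$ and $e^{y_i^*/a}\le a$. By \eqref{eq:atstar}, $S_i(z^*,y^*)=s_i$, and so $Y_i(z^*,y^*)=y_i^*$.

Let $\theta:=\max_{j\in\mathcal C_i}|y_j-y_j^*|$. When $y^*$ is replaced by $y$, each summand of $S_i$ in \eqref{eq:atstar} changes by a factor in $[e^{-\theta/a},e^{\theta/a}]$. The same is then true of $S_i$, so $Y_i$ changes by at most $\theta$. This proves \eqref{eq:Ybound}.

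Finally, if $j\in\bN_i\setminus\mathcal U_i$, then $\min\{x_j,z_j^*-z_i^*\}\le0<s_i$. Hence $X_l(z^*,y^*,x)=s_l=N$, and for $i\ne l$,
\[
X_i(z^*,y^*,x)=\max\Big\{s_i,\ \max_{j\in\mathcal U_i}\min\{x_j,a^3\}\Big\}.
\]
This expression is $1$-Lipschitz in $(x_j)_{j\in\mathcal U_i}$. It equals $N$ when all these variables equal $N$, because $s_i\le N\le a^3$. This proves \eqref{eq:Xbound}. \hfill$\square$

\end{document}
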